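\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Hcal}{\mathcal H}
\newcommand{\Fcal}{\mathcal F}
\newcommand{\Pcal}{\mathcal P}
\newcommand{\Xcal}{\mathcal X}
\newcommand{\Ycal}{\mathcal Y}
\newcommand{\N}{\mathbb N}
\newcommand{\Prb}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\ind}{\mathbf 1}
\newcommand{\DSdim}{\operatorname{DSdim}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\edge}[1]{\xrightarrow{\,#1\,}}

\title{Structural Risk Minimization Is Not a Universal\\Multiclass Learner, Even Improperly}
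\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Structural risk minimization returns the predictor that best trades training error against a complexity score. Known multiclass lower bounds for this principle assume that only hypotheses of the class receive scores. We remove that assumption. There is a class of Daniely--Shalev-Shwartz dimension one, learnable from
\[
O\!\left(\frac1\varepsilon\log\frac1\delta\right)
\]
examples, on which every regularizer over every set of predictors can be forced to have error $1/2-o(1)$. The regularizer may change with the sample size, its strength may be tuned on the data, and several regularized predictors may be combined by strict majority. A variant gives error $1/4-o(1)$ on a partial binary class of VC dimension one. The instances are the vertices of an edge-labeled tournament. Structural Ramsey theory makes predictions depend only on order types, and accuracy on two mirrored test points then forces a cycle in the complexity order.
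\end{abstract}

\section{Introduction}

Occam's razor advises a learner to rank predictors by complexity in advance and to return the simplest one that fits the data. Structural risk minimization (SRM), minimum description length, and minimum-norm interpolation are all forms of this advice. It suffices for every learnable binary class, and there it also characterizes nonuniform learnability \cite{ssbd2014}. Multiclass learnability is characterized by the Daniely--Shalev-Shwartz (DS) dimension \cite{brukhim2022,daniely2014}, but the learners behind that characterization orient one-inclusion graphs. It is natural to ask whether some complexity ranking could replace them.

Earlier lower bounds concern rankings of the hypothesis class itself. Daniely and Shalev-Shwartz \cite{daniely2014} found a learnable class with no proper learner. Asilis et al.\ \cite{asilis-open,asilis-regularization} then asked whether a separate ranking at each test point is enough. It is not. Jafar, Asilis, and Dughmi \cite{jafar2025} proved this in the transductive model, and Hou \cite{hou2026} and, independently, Asilis et al.\ \cite{asilis2026} proved it in the PAC model. The last paper also gives a properly learnable class that weighted SRM over the class fails to learn.

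These results leave the learner a familiar remedy, which is to regularize over a larger model. The remedy disposes of Hou's example. Give the constant predictors score zero and the hypotheses score one, and the simplest consistent predictor is exactly the PAC learner of \cite{hou2026}. It is known that the set of outputs of a successful learner must sometimes have infinite dimension \cite{alon2021,asilis2026}. This does not exclude regularization either, since a good ranking can control a model of infinite dimension, as the margin does for halfspaces.

We show that the remedy fails in general. In the theorem below, a \emph{regularization scheme} fixes finitely many regularizers for each sample size, each defined on an arbitrary set of predictors. After seeing the data, it may choose among them, tune their strength, reweight or subsample the examples, and take a weighted majority of the resulting minimizers. Definition~\ref{def:scheme} gives the details.

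\begin{theorem}[Main theorem]\label{thm:main}
There is a multiclass class $\Hcal$ on a countable instance space with $\DSdim(\Hcal)=1$ and
\[
m_{\Hcal}(\varepsilon,\delta)
\le
\left\lceil\frac{2e}{\varepsilon}\left\lceil\log\frac2\delta\right\rceil\right\rceil
\qquad\text{for all }\varepsilon,\delta\in(0,1),
\]
such that no regularization scheme learns $\Hcal$, or even a fixed countable subclass $\Hcal_0\subseteq\Hcal$.

In fact, every scheme has an induced learner $A$ and a single target $h^\star\in\Hcal$ with the following property. For every $n\ge1$ there is a finitely supported distribution $D_n$, labeled by $h^\star$ and realizable by $\Hcal_0$, such that
\[
\Prb_{S\sim D_n^n}\left[L_{D_n}(A(S))\ge\frac12-\frac1{2n}\right]=1.
\]
\end{theorem}

The learner $A$ breaks ties by an arbitrary fixed well-order of the predictors. Since the target does not depend on $n$, the theorem also rules out nonuniform guarantees for $\Hcal$, in which the sample size may depend on the target. Theorem~\ref{thm:partial} gives an analogous result for partial binary concepts.

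Our instances are the vertices of one tournament, and each edge carries a label that its head reports for its tail. A learner succeeds by reading these reports. In the hard distribution, the examples form nested pairs, and inner examples report on outer ones. Suppose that a simplest consistent predictor is correct on both members of an unseen pair. Ramsey theory lets us transfer this fact to three copies of the sample, arranged so that the predictor of each copy fits another copy, in a cycle. The three predictors must then coincide, although two of them give different labels to a common test point.

Several ingredients come from earlier work. Preference cycles drive the lower bounds of \cite{jafar2025,hou2026,asilis2026}, and \cite{asilis2026} shows that acyclicity of revealed preferences determines whether a given consistent learner is an SRM. Our task is to find a cycle in every accurate learner, with no knowledge of the predictors it outputs. Labels that identify a hypothesis appear in \cite{daniely2014}, and Pabbaraju \cite{pabbaraju2024} used them to turn partial classes into multiclass ones. Making a learner homogeneous by Ramsey's theorem is a method from private learning \cite{alon2019}. Ramsey theory has also been applied to the disambiguation of partial classes \cite{bourneuf2026}.

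\section{Preliminaries}

We write $\N=\{1,2,\ldots\}$ and $[q]=\{1,\ldots,q\}$, and logarithms are natural. A predictor is a function $f:\Xcal\to\Ycal$ from instances to labels. It \emph{fits} a set $R\subseteq\Xcal\times\Ycal$ of examples if $f(x)=y$ for all $(x,y)\in R$. Its risk under a distribution $D$ on examples is
\[
L_D(f)=\Prb_{(x,y)\sim D}[f(x)\ne y].
\]
A sample is realizable by $\Hcal\subseteq\Ycal^\Xcal$ if some hypothesis fits it, and a distribution is realizable if some hypothesis has risk zero. Our instance space is countable, so realizable distributions are discrete.

A learner $A$ PAC learns $\Hcal$ if for all $\varepsilon,\delta\in(0,1)$ there is an $m$ such that
\[
\Prb_{S\sim D^n}[L_D(A(S))>\varepsilon]\le\delta
\]
for all $n\ge m$ and all realizable $D$. The least $m$ achieved by any learner is $m_\Hcal(\varepsilon,\delta)$.

\begin{definition}[Regularization scheme]\label{def:scheme}
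A \emph{regularizer} is a function $\psi:\Fcal_\psi\to\mathbb R$ on an arbitrary nonempty set $\Fcal_\psi\subseteq\Ycal^\Xcal$. For a sample $S=((x_1,y_1),\ldots,(x_n,y_n))$ and costs $c\in[0,\infty]^n$, its objective is
\begin{equation}\label{eq:objective}
f\longmapsto\psi(f)+\sum_{i:f(x_i)\ne y_i}c_i,
\qquad f\in\Fcal_\psi.
\end{equation}
A \emph{regularization scheme} fixes a finite set $\Psi_n$ of regularizers for each $n\ge1$. To each realizable sample $S$ of size $n$ it assigns a finite list of \emph{voters}, with nonnegative weights that sum to one. A voter is a pair $(\psi,c)$ with $\psi\in\Psi_n$ whose objective on $S$ attains a finite minimum.

A learner $A$ is \emph{induced} by the scheme if, for each such $S$, one can choose a minimizer for every voter so that $A(S)(x)=y$ whenever minimizers of total weight more than $1/2$ predict $y$ at $x$. The scheme \emph{learns} $\Hcal$ if all its induced learners PAC learn $\Hcal$.
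\end{definition}

\begin{remark}[Scope]\label{rem:scope}
With one voter, an induced learner returns a minimizer of~\eqref{eq:objective}. The costs $c_i=1/(n\lambda)$ give SRM with strength $\lambda>0$, where $\lambda$ may be any function of the sample. Infinite costs give minimum-complexity interpolation, and a constant $\psi$ gives empirical risk minimization over $\Fcal_\psi$. Zero costs discard examples, so several voters express majorities over subsamples, as in the optimal binary learners of \cite{hanneke2016,larsen2023}. Aggregations of boundedly many \emph{proper} learners were already known to fail in the multiclass setting \cite{asilis-aggregation}.
\end{remark}

\begin{remark}[Ties]\label{rem:ties}
As in \cite{asilis-open,hou2026}, a scheme must succeed however its unspecified choices are made. Without such a convention, the zero regularizer on $\Ycal^\Xcal$ would describe every consistent learner. Here there are two unspecified choices: the choice among tied minimizers, and the prediction at a point where no label has a strict majority.
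\end{remark}

We use the finite form of Ramsey's theorem and the following structural version. An \emph{ordered colored graph} is a finite linearly ordered set with a color assigned to each pair of elements. A \emph{copy} of one such graph in another is the image of an increasing map that preserves the colors of pairs.

\begin{theorem}[Ne\v set\v ril--R\"odl \cite{nesetril1977}, Abramson--Harrington \cite{abramson1978}]\label{thm:nr}
Fix a finite set of pair colors. For all ordered colored graphs $F,B$ and every $K\in\N$, there is an ordered colored graph $G$ with the following property. Whenever the copies of $F$ in $G$ are partitioned into $K$ classes, some copy of $B$ in $G$ has all its copies of $F$ in one class.
\end{theorem}

The theorem is usually stated for ordered relational structures. To obtain this form, use one relation per color. If a pair of $G$ does not lie in exactly one relation, recolor it arbitrarily. Such a pair belongs to none of the original copies of $B$.

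\section{The labeled tournament class}

A \emph{labeled tournament} is a tournament in which every edge carries a label from $\N$. We write $x\edge{y}x'$ if there is an edge from $x$ to $x'$ with label $y$, and $x\to x'$ when the label is irrelevant.

Let $\Xcal$ be a countable labeled tournament with the \emph{extension property}: for every finite $U\subseteq\Xcal$ and every way of joining a new vertex to $U$ by labeled directed edges, some vertex of $\Xcal\setminus U$ is joined to $U$ in that way. To build $\Xcal$, start with one vertex and proceed in countably many rounds. In each round, add one vertex for every such requirement over the vertices already present, and fill in the remaining edges arbitrarily.

A partial function $p$ from $\Xcal$ to $\N$ is \emph{coherent} if
\begin{equation}\label{eq:coherent}
x,x'\in\dom p\quad\text{and}\quad x\edge{y}x'
\qquad\Longrightarrow\qquad p(x)=y.
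\end{equation}
Give each coherent $p$ its own \emph{private label} $\langle p\rangle\notin\N$, and let $\Ycal$ consist of $\N$ and the private labels. Define
\begin{equation}\label{eq:hypothesis}
h_p(x)=
\begin{cases}
p(x), & x\in\dom p,\\
\langle p\rangle, & x\notin\dom p,
\end{cases}
\end{equation}
and let
\[
\Hcal=\{h_p:p\text{ is coherent}\},
\qquad
\Hcal_0=\{h_p:p\text{ is coherent and finite}\}.
\]
The class $\Hcal_0$ is countable and uses countably many labels.

\subsection{An explicit PAC learner}

\begin{proposition}\label{prop:pac}
Let $\varepsilon,\delta\in(0,1)$ and $k=\lceil\log(2/\delta)\rceil$. Then
\[
m_\Hcal(\varepsilon,\delta)\le\left\lceil\frac{2ek}{\varepsilon}\right\rceil.
\]
\end{proposition}

\begin{proof}
If the sample contains a private label $\langle p\rangle$, output $h_p$. Otherwise predict at $x$ as follows. If $x$ is a sample point, return its label. If not, and $x\edge{y}x_i$ for some sample point $x_i$, return $y$ for the first such $i$. In the remaining case return $1$.

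Let the target be $h_p$, let $W=\dom p$, and let $\mu$ be the marginal distribution of the instances. Suppose $n\ge2ek/\varepsilon$, and put
\[
U=\{x\in W:x_i\to x\text{ for every }i\in[n]\text{ with }x_i\in W\}.
\]
If a private label appears, the risk is zero. Otherwise all sample points lie in $W$, and~\eqref{eq:coherent} shows that the prediction is correct on $W\setminus U$. The risk is then at most $\mu(\Xcal\setminus W)+\mu(U)$. When the first term exceeds $\varepsilon/2$, the probability of seeing no private label is at most $e^{-\varepsilon n/2}\le\delta/2$.

For the second term we use a standard exchangeability argument. Draw $k$ more independent points $x_{n+1},\ldots,x_{n+k}$. Call a $k$-set $J\subseteq[n+k]$ \emph{terminal} if $x_j\in W$ for all $j\in J$, and $x_i\to x_j$ whenever $j\in J$, $i\notin J$, and $x_i\in W$. At most one $k$-set is terminal. Indeed, if $J\ne J'$ were both terminal, then $j\in J\setminus J'$ and $j'\in J'\setminus J$ would satisfy both $x_j\to x_{j'}$ and $x_{j'}\to x_j$. By symmetry,
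\[
\E\bigl[\mu(U)^k\bigr]
=
\Prb\bigl[\{n+1,\ldots,n+k\}\text{ is terminal}\bigr]
\le
\binom{n+k}{k}^{-1}
\le
\left(\frac kn\right)^k.
\]
Markov's inequality gives $\Prb[\mu(U)>\varepsilon/2]\le(2k/(\varepsilon n))^k\le e^{-k}\le\delta/2$.
\end{proof}

\subsection{A dimension bound}

Recall that a nonempty finite set $P\subseteq\Ycal^d$ is a \emph{pseudo-cube} if each of its vectors has, in each coordinate, a neighbor in $P$ that differs from it in that coordinate alone. The DS dimension of a class is the largest $d$ for which its restriction to some $d$ instances contains a pseudo-cube.

\begin{lemma}\label{lem:ds}
$\DSdim(\Hcal)=1$.
\end{lemma}

\begin{proof}
Any single instance receives more than one label, so the dimension is at least one. Projections of pseudo-cubes are pseudo-cubes, so it remains to exclude a pseudo-cube $P$ on two instances $x\edge{y}x'$.

A vector with a private label in one coordinate comes from a unique hypothesis, and therefore has no neighbor in the other coordinate. Hence every vector of $P$ comes from an $h_p$ with $x,x'\in\dom p$. By~\eqref{eq:coherent}, all these vectors have the label $y$ at $x$, so none has a neighbor in that coordinate.
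\end{proof}

\section{No regularization scheme learns the class}

Fix any well-order $\triangleleft$ of $\Ycal^\Xcal$. For a regularizer $\psi$, let $\prec_\psi$ be the linear order on $\Fcal_\psi$ that compares scores first and breaks ties by $\triangleleft$. For a finite set $R$ of examples, let
\[
f_\psi(R)=\text{the $\prec_\psi$-least predictor in $\Fcal_\psi$ that fits $R$},
\]
when such a least predictor exists. Whenever $f_\psi(R)$ and $f_\psi(R')$ both exist, we have
\begin{equation}\label{eq:preference}
f_\psi(R')\text{ fits }R
\qquad\Longrightarrow\qquad
f_\psi(R)\preceq_\psi f_\psi(R').
\end{equation}
The next lemma removes the costs from the problem.

\begin{lemma}[Minimizers are interpolants]\label{lem:interpolant}
Suppose that the objective~\eqref{eq:objective} attains a finite minimum, and let $f$ be its $\triangleleft$-least minimizer. Then $f=f_\psi(R)$, where $R$ is the set of examples of $S$ on which $f$ is correct.
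\end{lemma}

\begin{proof}
Let $g\in\Fcal_\psi$ fit $R$. Every training mistake of $g$ is a mistake of $f$, so $g$ pays no more in costs. Since $f$ is a minimizer, $\psi(g)\ge\psi(f)$. If equality holds, then $g$ is also a minimizer and does not precede $f$ in $\triangleleft$. In both cases $f\preceq_\psi g$.
\end{proof}

\subsection{Hard nested configurations}

A \emph{configuration} is a finite labeled tournament together with a linear order on its vertices. The order is a device of the proof, and $\Xcal$ itself is not ordered. A configuration with edge labels in $[q]$ is an ordered colored graph with $2q$ colors: the color of a pair records its label and whether its edge points forward or backward.

The \emph{nest} $N_m$ is the configuration with vertices
\[
\ell_1<\ell_2<\cdots<\ell_m<r_m<\cdots<r_2<r_1.
\]
The vertices $\ell_t$ and $r_t$ have \emph{depth} $t$. Edges point from smaller to larger depth, and $\ell_t\to r_t$. Label the vertices $1,\ldots,2m$ from left to right, and give every edge the label of its tail. This labeling satisfies~\eqref{eq:coherent}. When a vertex has a single assigned label, we identify it with the corresponding example.

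The deepest example of a sample reports the label of every shallower vertex, and it sits in the middle of the order. Our goal is to show that no regularizer can exploit this on both sides at once.

\begin{proposition}[One error in every unseen pair]\label{prop:pairs}
Let $\Psi$ be a finite set of regularizers, let $p$ be finite and coherent, and let $m\in\N$. There are a finite coherent extension $p'$ of $p$ and a set $Z$ of $2m$ examples in the graph of $p'$, partitioned into $m$ pairs, with the following property. If $\psi\in\Psi$, $R\subseteq Z$, and $f_\psi(R)$ exists, then $f_\psi(R)$ misclassifies at least one example in every pair disjoint from $R$.
\end{proposition}

The set $Z$ will be a copy of $N_m$ with its labels renamed. The next two subsections choose the copy and prove the proposition.

\subsection{Predictions as a function of order type}

A \emph{query} in a labeled tournament $V$ is a pair $Q=(R,z)$, where $R\subseteq V\times\N$ is finite and $z\in V\times\N$. We think of $R$ as a training set and of $z$ as a test example. The \emph{support} of $Q$ is the set of vertices that occur in $R\cup\{z\}$. Its \emph{palette} is the set of labels that occur in $R\cup\{z\}$ or on an edge within the support.

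Two queries $(R,z)$ and $(R',z')$ in configurations are \emph{similar} if there are increasing bijections between their supports and between their palettes that together carry $R$ to $R'$, $z$ to $z'$, and labeled edges to labeled edges. They are \emph{isomorphic} if they are similar and have the same palette.

Let $p$ be finite and coherent. An \emph{embedding over $p$} of a configuration $B$ is an injection $\alpha:B\to\Xcal\setminus\dom p$ that preserves labeled edges and satisfies
\begin{equation}\label{eq:over}
u\edge{p(u)}\alpha(x)
\qquad\text{for all }u\in\dom p\text{ and }x\in B.
\end{equation}
Every configuration has such an embedding, by the extension property applied one vertex at a time. Maps on vertices and maps on labels act on queries in the evident way.

In the next two lemmas, $p$ is finite and coherent, and $\chi$ is an arbitrary function from queries in $\Xcal$ to a finite set $\Gamma$.

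\begin{lemma}[Forgetting the instances]\label{lem:instances}
Let $B$ be a configuration with edge labels in $[q]$. There is an embedding $\alpha$ of $B$ over $p$ such that $\chi(\alpha Q)=\chi(\alpha Q')$ for all isomorphic queries $Q,Q'$ in $B$ with palettes contained in $[q]$.
\end{lemma}

\begin{proof}
Let $F_1,\ldots,F_s$ be the nonempty subconfigurations of $B$. On a set of at most $|B|$ vertices there are at most $M=q|B|\,2^{q|B|}$ queries whose examples have labels in $[q]$. Put $K=|\Gamma|^M$ and $G_0=B$. For $i=1,\ldots,s$, let $G_i$ be given by Theorem~\ref{thm:nr} for $F_i$, $G_{i-1}$, and $K$. Fix an embedding $\gamma$ of $G_s$ over $p$.

To each copy of $F_i$ in $G_s$, assign the table of values $\chi(\gamma Q)$, where $Q$ ranges over the queries in that copy with labels in $[q]$. We index the table by queries in $F_i$, using the increasing bijection from $F_i$ to the copy. There are at most $K$ tables for each $i$.

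Pass to a copy of $G_{s-1}$ in which all copies of $F_s$ have the same table. Inside it, pass to a copy of $G_{s-2}$ in which all copies of $F_{s-1}$ have the same table, and continue. We end with a copy of $B$ in which isomorphic subconfigurations have equal tables. Isomorphic queries occupy the same entry in the tables of their supports, so the restriction of $\gamma$ to this copy is the required embedding.
\end{proof}

For a map $\beta$ on labels and a configuration $C$, write $\beta C$ for $C$ with its edge labels renamed by $\beta$.

\begin{lemma}[Forgetting the labels]\label{lem:labels}
Let $C$ be a configuration with edge labels in $[k]$. There are a strictly increasing map $\beta:[k]\to\N$ and an embedding $\alpha$ of $\beta C$ over $p$ such that $\chi(\alpha\beta Q)=\chi(\alpha\beta Q')$ for all similar queries $Q,Q'$ in $C$ with palettes contained in $[k]$.
\end{lemma}

\begin{proof}
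Let $\Sigma$ be the finite set of similarity classes of queries with at most $|C|$ support vertices and at most $k$ palette labels. By Ramsey's theorem, there is a $q$ with the following property. For every coloring of the subsets of $[q]$ of size at most $k$ with $|\Gamma|^{|\Sigma|}$ colors, there is a $k$-set $\Lambda^\star\subseteq[q]$ within which the color of a subset depends only on its size.

Let $B$ be a configuration with edge labels in $[q]$ that contains a copy of every such configuration on at most $|C|$ vertices. Let $\alpha$ be the embedding of $B$ given by Lemma~\ref{lem:instances}.

Consider a class $\sigma\in\Sigma$ and a set $\Lambda\subseteq[q]$ whose size is the palette size of $\sigma$. The configuration $B$ contains a query $Q$ of class $\sigma$ with palette $\Lambda$, and any two such queries are isomorphic. Hence
\[
\bar\chi(\sigma,\Lambda)=\chi(\alpha Q)
\]
is well defined. Color each $\Lambda$ by the vector of values $\bar\chi(\sigma,\Lambda)$ over the classes $\sigma$ of palette size $|\Lambda|$, and take $\Lambda^\star$ as above.

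Let $\beta$ be the increasing bijection from $[k]$ to $\Lambda^\star$, and restrict $\alpha$ to a copy of $\beta C$ in $B$. If $Q$ and $Q'$ are similar, then $\beta Q$ and $\beta Q'$ have the same class, and their palettes are subsets of $\Lambda^\star$ of equal size. Their images therefore have the same value of $\chi$.
\end{proof}

\subsection{A cyclic triangle forces an error}

Let $R$ be a set of examples of $N_m$, and let $t$ be a depth at which $R$ has no example. Split $R$ into its outer part $O$, of depth less than $t$, and its inner part $I$, of depth greater than $t$. Write $O_{\mathrm L}$ and $O_{\mathrm R}$ for the parts of $O$ among the vertices $\ell_i$ and $r_i$, respectively. In $N_m$ we have
\begin{equation}\label{eq:nest-position}
O_{\mathrm L}<\ell_t<I<r_t<O_{\mathrm R},
\qquad
O\to\{\ell_t,r_t\}\to I,
\qquad
O\to I,
\end{equation}
where a relation between sets is meant to hold for all their elements. Any of the parts of $R$ may be empty.

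The \emph{triangle} $T_{R,t}$ is a configuration consisting of a copy of $O$, which we again call $O$, three copies $I_1,I_2,I_3$ of $I$, and one further vertex $w$. Within each copy, the order and the edge directions are inherited from $N_m$. Between the parts, they are given by
\begin{equation}\label{eq:triangle-order}
O_{\mathrm L}<w<I_1<I_2<I_3<O_{\mathrm R}
\end{equation}
and
\begin{equation}\label{eq:triangle-edges}
O\to w,
\qquad
O\cup\{w\}\to I_1\cup I_2\cup I_3,
\qquad
I_1\to I_2\to I_3\to I_1.
\end{equation}
Label the vertices by consecutive integers from left to right, except that $w$ receives two consecutive labels $y_1<y_2$. Put $y_3=y_2$. The edges from $w$ to $I_b$ carry the label $y_b$, and every other edge carries the label of its tail. Let $R_b=O\cup I_b$, regarded as a set of examples.

The simplest case has $O$ empty and $I$ a single example. Then $I_1,I_2,I_3$ form a directed triangle. The vertex $I_2$ reports on a vertex to its left, and so does $I_3$, while $I_1$ reports on a vertex to its right. Thus closing the cycle requires correct predictions on both sides. The same holds in general.

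\begin{lemma}[Queries in the triangle]\label{lem:triangle}
The following queries in $T_{R,t}$ are similar to the query $(R,\ell_t)$ in $N_m$:
\[
(R_2,u)\ \text{ for }u\in I_1,
\qquad
(R_3,u)\ \text{ for }u\in I_2,
\qquad
\bigl(R_b,(w,y_b)\bigr)\ \text{ for }b\in\{1,2,3\}.
\]
For $u\in I_3$, the query $(R_1,u)$ is similar to $(R,r_t)$.
\end{lemma}

\begin{proof}
Each $R_b$ is a copy of $R$ as an ordered tournament. In every listed query with training set $R_b$, Equation~\eqref{eq:triangle-edges} shows that the test vertex receives its edges from $O$ and sends its edges to $I_b$. By~\eqref{eq:triangle-order}, it lies between $O_{\mathrm L}$ and $I_b$ in the first three families, and between $I_1$ and $O_{\mathrm R}$ in the last. This matches~\eqref{eq:nest-position}, so the increasing bijection between the supports preserves edge directions and the test vertex.

In each of these queries, and in $(R,\ell_t)$ and $(R,r_t)$, the labels of the examples increase strictly along the vertex order. Every edge within the support carries the label that the query assigns to its tail. This includes the queries at $w$, since the support of $(R_b,(w,y_b))$ contains only one copy of $I$. The increasing bijection between the palettes therefore matches all example labels and all edge labels.
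\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pairs}]
For a query $(R,(x,y))$ in $\Xcal$, define
\[
\chi\bigl(R,(x,y)\bigr)
=
\{\psi\in\Psi:f_\psi(R)\text{ exists and }f_\psi(R)(x)=y\}.
\]
This function takes finitely many values. Form a configuration $C$ by placing $N_m$ and all of the finitely many triangles $T_{R,t}$ one after another, with arbitrary labeled edges between them. Choose $k$ so that all edge and vertex labels lie in $[k]$, and take $\alpha$ and $\beta$ from Lemma~\ref{lem:labels}. We write a hat for the image under $\alpha\beta$ of an example or a set of examples.

Let $Z$ consist of the pairs $\{\widehat{\ell_t},\widehat{r_t}\}$ for $t\in[m]$, and let $p'$ be $p$ together with these examples. An edge between two new vertices carries the label of its tail. By~\eqref{eq:over}, so does an edge between an old vertex and a new one. Hence $p'$ is coherent.

Suppose that the conclusion fails. Then there are $\psi\in\Psi$, a set $R$ of examples of $N_m$, and a depth $t$ missing from $R$, such that $f_\psi(\widehat R)$ exists and is correct on both $\widehat{\ell_t}$ and $\widehat{r_t}$. Similar queries have images with the same value of $\chi$. Thus $\psi\in\chi(\alpha\beta Q)$ for every query $Q$ listed in Lemma~\ref{lem:triangle}.

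The queries at $w$ show that $f_b=f_\psi(\widehat{R_b})$ exists for $b=1,2,3$, and that
\begin{equation}\label{eq:disagree}
f_1(\alpha(w))=\beta(y_1)\ne\beta(y_2)=f_2(\alpha(w)).
\end{equation}
The other queries show that $f_2$ fits $\widehat{I_1}$, that $f_3$ fits $\widehat{I_2}$, and that $f_1$ fits $\widehat{I_3}$. All three predictors fit the common outer part of the triangle. Consequently $f_2$ fits $\widehat{R_1}$, $f_3$ fits $\widehat{R_2}$, and $f_1$ fits $\widehat{R_3}$. By~\eqref{eq:preference},
\[
f_1\preceq_\psi f_2\preceq_\psi f_3\preceq_\psi f_1.
\]
It follows that $f_1=f_2$, which contradicts~\eqref{eq:disagree}.
\end{proof}

\subsection{Failure of PAC learning}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Proposition~\ref{prop:pac} and Lemma~\ref{lem:ds} give the sample complexity and the dimension. Fix a scheme with regularizer sets $\Psi_1,\Psi_2,\ldots$. Let $A$ be the induced learner that takes the $\triangleleft$-least minimizer for each voter and predicts the private label $\langle\varnothing\rangle$ wherever no label has a strict majority.

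Start from the empty function $p_0$. Given $p_{n-1}$, apply Proposition~\ref{prop:pairs} with $\Psi=\Psi_n$ and $m=n^2$, obtaining $p_n$ and $Z_n$. Coherence is a condition on pairs of points, so $p^\star=\bigcup_np_n$ is coherent. Put $h^\star=h_{p^\star}$, and let $D_n$ be uniform on $Z_n$. Both $h^\star$ and $h_{p_n}\in\Hcal_0$ have risk zero under $D_n$.

Let $S$ be any sample of $n$ examples from $Z_n$. It misses at least $n^2-n$ of the pairs entirely. By Lemma~\ref{lem:interpolant}, the minimizer chosen for each voter equals $f_\psi(R)$ for some $\psi\in\Psi_n$ and some set $R$ of examples of $S$. By Proposition~\ref{prop:pairs}, no voter is correct on both examples of a missed pair. The weights of the voters that are correct on these two examples therefore sum to at most one, so at least one of the two correct labels lacks a strict majority. The learner $A$ errs on that example. Hence
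\[
L_{D_n}(A(S))\ge\frac{n^2-n}{2n^2}=\frac12-\frac1{2n}.
\]
The right side is at least $1/4$ for all $n\ge2$, so $A$ PAC learns neither $\Hcal$ nor $\Hcal_0$.
\end{proof}

\subsection{Partial binary concepts}

A partial concept class \cite{alon2021} is a set of partial functions into two labels. A distribution is realizable by one of them if it is supported on that function's graph. A set is shattered if each of its binary labelings extends to a member of the class. Finite VC dimension characterizes PAC learnability in this setting \cite{alon2021}.

\begin{theorem}\label{thm:partial}
The class $\Pcal$ of coherent partial functions with values in $\{1,2\}$ has VC dimension one. For every finite set $\Psi$ of regularizers and every $n\ge1$, there is a $\Pcal$-realizable distribution $D$ with the following property. For every sample of $n$ examples from the support of $D$, and every voter $(\psi,c)$ with $\psi\in\Psi$, the $\triangleleft$-least minimizer $f$ of~\eqref{eq:objective} satisfies
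\[
L_D(f)\ge\frac14-\frac1{4n}.
\]
\end{theorem}

\begin{proof}
Single points are shattered. No two points are, because~\eqref{eq:coherent} allows only one label at the tail of their edge.

Take $m=n^2$, and replace each vertex of $N_m$ by two consecutive vertices with labels $1$ and $2$. Depth $t$ now holds four examples $\ell_t^1,\ell_t^2,r_t^1,r_t^2$, where the superscript is the label. Edges point toward greater depth, and from left to right within a depth. Each edge carries the label of its tail.

For $R$ missing depth $t$, define $T_{R,t}$ by~\eqref{eq:triangle-order} and~\eqref{eq:triangle-edges} as before. This time every copy of a vertex keeps its original label, and $y_1=1$, $y_2=y_3=2$. Edge labels are assigned by the same rule as before. Consider a query listed in Lemma~\ref{lem:triangle}, and let $y$ be its test label. The first paragraph of that lemma's proof applies unchanged, and all labels now agree exactly. The query is therefore \emph{isomorphic} to $(R,\ell_t^y)$ in the first three families, and to $(R,r_t^y)$ in the last.

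Place the nest and all its triangles in one configuration with edge labels in $\{1,2\}$. Embed it over the empty function by Lemma~\ref{lem:instances}, with $q=2$ and with $\chi$ as in the proof of Proposition~\ref{prop:pairs}. We again write a hat for images. If $f_\psi(\widehat R)$ were correct on all four examples of a missing depth, then the predictors $f_b=f_\psi(\widehat{R_b})$ would exist and be correct on the images of all the listed queries. As before, \eqref{eq:preference} would give $f_1=f_2$, while the queries at $w$ would give $f_1\ne f_2$.

Let $D$ be uniform on the $4n^2$ examples of the embedded nest, which form a member of $\Pcal$. A sample of size $n$ misses at least $n^2-n$ depths. By Lemma~\ref{lem:interpolant} and the preceding paragraph, $f$ errs at least once at each of them.
\end{proof}

\section{Discussion}

Local regularization over the class and global regularization over a larger model are incomparable. We noted that a global regularizer learns the class of \cite{hou2026}. Conversely, $\Hcal$ is learned by the local regularizer
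\[
\psi(h_p,x)=\ind\{x\notin\dom p\}.
\]
If a private label appears, it identifies the target. Otherwise, at a point $x$ in the domain of the target, every consistent minimizer $h_p$ has both $x$ and the sample points in $\dom p$. By~\eqref{eq:coherent}, it is correct unless $x$ lies in the set $U$ from the proof of Proposition~\ref{prop:pac}, and the bound proved there applies.

One could try to escape Theorem~\ref{thm:main} by allowing locality on top of an arbitrary model, or dependence on the unlabeled sample as in \cite{asilis-regularization}, or a training loss that rewards confidence. The following elementary observation shows that each of these templates can simply store a learner. They therefore place no real restriction on how learning is done. Write $U(R)$ for the set of instances occurring in $R$.

\begin{proposition}\label{prop:vacuous}
Consider any class, and let $\bot$ be a label that it does not use. Let $A$ be a learner that depends only on the set of examples and fits every realizable sample. On realizable samples, $A$ is reproduced by minimum-score interpolation over a suitable set of predictors under each of the following relaxations:
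\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item the score may depend on the test point;
\item the score may depend on the unlabeled sample;
\item predictors output a label and a confidence bit, and the training loss is zero exactly for correct and confident predictions.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $S$ be the observed set of examples, and let $R$ range over finite realizable sets.

For (i), let $g_{R,x}$ agree with $A(R)$ on $U(R)\cup\{x\}$ and equal $\bot$ elsewhere, and take these functions as the predictors. At the test point $x$, give $g$ the score $j/(j+1)$, where $j$ is the least size of an $R$ with $g=g_{R,x}$. Give it score $1$ if there is no such $R$. If $x\notin U(S)$, then $g_{R,x}$ fits $S$ only when $R\supseteq S$, so the unique minimizer is $g_{S,x}$. If $x\in U(S)$, every predictor that fits $S$ agrees with $A(S)$ at $x$.

For (ii), give score $0$ to the predictors $A(R)$ with $U(R)=U(S)$, and score $1$ to all others. The only predictor of score $0$ that fits $S$ is $A(S)$.

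For (iii), let $g_R$ predict as $A(R)$ does, be confident exactly on $U(R)$, and have score $|R|$. It has zero loss on $S$ exactly when $R\supseteq S$, so the unique minimizer is $g_S$.
\end{proof}

Our lower bound has three limitations. It uses the finiteness of $\Psi_n$, which covers any fixed finite supply of random bits at each sample size, but not a choice among infinitely many regularizers. The finite tournaments supplied by Theorem~\ref{thm:nr} are enormous, so the proof gives no useful bound for small domains. Finally, it concerns strict majorities. One regularizer might be correct on the left half of a nest and another on the right half, and a plurality vote might combine them. We do not know whether such votes suffice in general, or whether some learnable class forces a single regularizer to have error bounded away from $1/2$ from above.

\section{Conclusion}

The labeled tournament class has DS dimension one, and a learner that reads one edge per test point learns it from
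\[
O\!\left(\frac1\varepsilon\log\frac1\delta\right)
\]
examples. Yet no complexity ranking of any set of predictors, traded in any proportion against training mistakes, guarantees an error smaller than a constant below $1/2$. Enlarging the model therefore does not make structural risk minimization a universal learner, either for multiclass problems or for partial concept classes.

\end{document}
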